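# On Learning Concepts with Hidden Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean concept is determined by one bit for each orbit of its symmetry group on the instance space. Blum, Chalasani, and Jackson showed that if the group is an unknown product of symmetric groups, then this lookup table can be learned with membership and equivalence queries in polynomial time. We ask what happens when nothing is known about the group. We show that every concept on $\{0,1\}^n$ with $N$ orbits can be exactly learned, deterministically, in time $N^{(\log\log N)^{O(1)}}$. The time is polynomial when $N$ is polynomial in $n$ and the group is transitive on the variables.

We also show that a learner whose hypotheses are themselves such tables needs time $N^{\Omega(\log\log N)}$, even when $N\le n^6$. This bound uses no complexity assumption.

## 1 Introduction

A *multi-symmetric* concept depends only on the number of 1's in each of several disjoint sets of variables. Blum, Chalasani, and Jackson [BCJ93] learn these concepts with queries, in time polynomial in $n$ and the size of the lookup table. The rows of their table are the orbits of a group, namely the one that permutes each set separately.

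Any group of symmetries gives a table of this kind, and the table can be far smaller. Suppose the variables are secretly matched in pairs, and the concept is an arbitrary function of the number of 00 pairs and the number of 11 pairs. Then there are $O(n^2)$ orbits, although the smallest multi-symmetric table may have $3^{n/2}$ rows. More complicated groups nest such structures, couple them to one another, or impose parity conditions. Is a small number of orbits enough, by itself, to make a concept learnable?

We show that it very nearly is. A single deterministic algorithm, told nothing about the group, learns every concept with $N$ orbits in time $N^{(\log\log N)^{O(1)}}$. For comparison, about $N$ queries are needed even when the group is given. The time is polynomial if $N=n^{O(1)}$ and every orbit of variables has size $n^{\Omega(1)}$. We do not obtain a polynomial bound for all groups. However, we prove that no such bound is possible for a learner that, like the one in [BCJ93], uses tables as hypotheses.

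Clote and Kranakis [CK91] studied the number of orbits as a measure of complexity. Babai, Beals, and Takácsi-Nagy [BBT92] showed that circuits of size polynomial in this number exist, by a construction that depends on the group. Query algorithms are known for read-once formulas with symmetric gates [BHH92] and for multiplicity automata [BBB+00]. Neither covers even the matching example: a general function of the two counts is not read-once, and the automaton can be exponentially large if the variables are read in the wrong order. Recent work on discovering symmetry treats statistical regression [STJJ26] or starts from the whole truth table [Tho26]. We know of no earlier $2^{o(n)}$-time exact learner for Boolean concepts with polynomially many orbits.

Our learner never identifies the group. It rewrites instances into normal forms, using all the short rules that it has not yet seen fail. Rewriting toward smaller weight is familiar from Gröbner bases in integer programming [CT91]. The main work is to show that few normal forms remain and that the rules need only be sought among few variables. That groups with few orbits involve large alternating groups is known from [BBT92, BP94]. We derive the precise form we need from a theorem of Babai [Bab16]. The lower bound follows Angluin's method of approximate fingerprints [Ang90].

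## 2 Definitions and Notation

A *concept* is a Boolean function on $\{0,1\}^V$, where $|V|=n$. A *restriction* fixes some of the variables. We write $x_T$ for the projection of an instance $x$ onto $T\subseteq V$. Logarithms are base 2, and $\tilde O(\lambda)$ means $\lambda(\log\lambda)^{O(1)}$.

A *membership query* returns the value of the target at a chosen instance. An *equivalence query* accepts a hypothesis or returns a counterexample. Except in Section 5, hypotheses are arbitrary programs. A learner has *cost* $E$ if it receives at most $E$ counterexamples and takes at most $E$ steps to start, to process a counterexample, or to write or evaluate its hypothesis. Its running time is then $O(E^2)$.

For a permutation group $G$ on $V$, let $N(G)$ be the number of its orbits on $\{0,1\}^V$. Let $\mathrm{Aut}(c)$ be the group of permutations of variables that preserve $c$, and put $N(c)=N(\mathrm{Aut}(c))$. For a $G$-invariant set $W$, let $\mu(W)$ be the logarithm of the number of orbits on $\{0,1\}^W$. We write $G'$ for the commutator subgroup.

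**Lemma 1**

*(a) $\mu(W)\ge\log(|W|+1)$, and $\sum_i\mu(W_i)\le\log N(G)$ for disjoint invariant sets $W_i$.*

*(b) A subgroup of index $I$ has at most $I\cdot N(G)$ orbits on $\{0,1\}^V$.*

*(c) If $G$ permutes $m$ parts partitioning $W$, inducing a group $Q$ on them, then $\mu(W)\ge m-\log|Q|$.*

*(d) If moreover $Q$ is transitive, and the stabilizer of a part has $K$ orbits on the assignments to that part, then $2^{\mu(W)}\ge\binom{m+K-1}{m}\ge2^{\min(m,K-1)}$.*

**Proof:** For (a), weight is invariant, and the orbits on disjoint sets can be chosen independently. Parts (b) and (c) follow by comparing orbit sizes. For (d), $G$ has $K$ orbits on pairs consisting of a part and an assignment to it. The multiset of these types in an instance is invariant, and every multiset occurs. ■

## 3 Learning by Rewriting

Assignments $\alpha,\beta$ to a set $T$ are *interchangeable* if $c(\alpha,z)=c(\beta,z)$ for every assignment $z$ to the other variables.

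**Definition 2** *A set $A$ of instances is* $s$-reduced *if there are no $x,y\in A$ and $T$ with $|T|\le s$ such that $x_T$ and $y_T$ are distinct and interchangeable. A concept is* $(s,d,R)$-tame *if there is a set $X$ of at most $d$ variables such that every $s$-reduced set has at most $R$ projections onto the complement of $X$.*

Restrictions inherit tameness, since a reduced set for a restriction, extended by the fixed values, is reduced for the original concept.

**Lemma 3** *Let $c$ be an $(s,d,R)$-tame concept on $\nu$ variables, where $s\ge1$, $d$ and $R$ are known. If its restrictions with at most $2d^3$ free variables can be learned at cost $E\ge1$, then $c$ can be learned at cost $((2\nu)^sR)^{O(1)}E$.*

**Proof:** We may assume $d\le\nu$. Greedily give the variables positive integer weights, each at most $(2\nu)^s+1$, so that no signed sum of between 1 and $s$ of them is zero. A *rule* is a triple $(T,\alpha,\beta)$ where $|T|\le s$ and $\beta$ has smaller weight than $\alpha$. It applies to $x$ if $x_T=\alpha$, and it replaces $\alpha$ by $\beta$. It is *valid* if $\alpha$ and $\beta$ are interchangeable. The set $A$ of instances to which no valid rule applies is $s$-reduced, because distinct assignments to $T$ have distinct weights.

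The learner keeps a list of rules, initially all of them, and a set $F$ of variables, initially empty. A *context* is an assignment to the variables outside $F$. For certain contexts it runs a subordinate learner on the corresponding restriction.

To evaluate the hypothesis at $x$, repeatedly apply the first applicable rule in the list. After $(2\nu)^{O(s)}$ steps this stops at some $z$. Return the prediction on $z$ of the subordinate for $z$'s context, or 0 if there is none.

Given a counterexample $x$, query every instance on the path to $z$.

1. If some step changes the label, delete the rule it used.
2. Otherwise, if $z$'s context has no subordinate, start one.
3. Otherwise $z$ is a counterexample for that subordinate, so pass it on.

Valid rules are never deleted, so $z$ always lies in $A$.

When $2R^2$ contexts have subordinates, we enlarge $F$. (This never happens if $d=0$.) These contexts have at most $R$ projections outside $X$, so some $2R$ of them agree outside $X$. The learner can therefore find among them a context $u$ such that the set $B$ of those within Hamming distance $d$ of $u$ has size at least $2R$. It adds to $F$ each variable at which at least $|B|/(2d)$ members of $B$ differ from $u$, and discards all subordinates. At most $2d^2$ variables are added.

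At most $R$ members of $B$ agree with $u$ on $X\setminus F$, since such members are determined by their projections outside $X$. Thus at least half of $B$ differ from $u$ somewhere in $X\setminus F$, and so a new variable of $X$ is added.

It follows that there are at most $d$ enlargements, that $|F|\le2d^3$ throughout, and that at most $2R^2(d+1)$ subordinates are started. There are $(2\nu)^{O(s)}$ rules, and the bound follows. ■

When $d=0$, each subordinate simply makes one membership query.

## 4 Learning with an Arbitrary Symmetry Group

### 4.1 Bundles

The pairs in the matching example generalize as follows.

**Definition 4** *A* bundle *of a permutation group $M$ is an invariant set $W$, partitioned into $m\ge5$ ordered tuples of length $b$, such that $M$ permutes the underlying sets of the tuples and contains every even permutation of the tuples. Here a permutation of the tuples preserves positions within tuples and fixes everything outside $W$.*

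For $a\in S_b$, let $[a]_{ij}$ act as $a$ on tuple $i$, as $a^{-1}$ on tuple $j$, and trivially elsewhere. Put $L=\{a:[a]_{12}\in M\}$. The next two lemmas are proved in the Appendix.

**Lemma 5** *$L$ is a group, and $M'$ contains the kernel $J$ of the homomorphism*
$$\chi:L\wr S_m\to L/L'\times\{\pm1\},\qquad(a_1,\dots,a_m;\pi)\mapsto(a_1\cdots a_mL',\ \mathrm{sgn}\,\pi).$$
*Here $L\wr S_m$ acts on the tuples and fixes all other variables. The index of $J$ in the group induced by $M$ on $W$ is at most $2(b!)^2$. With $K=N(L)$,*
$$\binom{m+K-1}{m}\le b!\,2^{\mu(W)}.\tag{1}$$

We use the letters $m,b,L,K$ for any bundle. Note that $b<K$.

**Lemma 6** *Let $\log N(G)\le\lambda$, where $\lambda\ge4$.*

*(i) $|G/G'|\le2^{O(\lambda^6)}$.*

*(ii) There are bundles, each of some subgroup of $G$, that cover all but $\tilde O(\lambda)$ variables and satisfy $\sum K\log m=\tilde O(\lambda)$.*

### 4.2 Reduced Sets Are Small

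**Lemma 7** *Let $W$ be a bundle of a subgroup of $\mathrm{Aut}(c)$. Put $r=\lceil\log(2|L/L'|)\rceil$ and $\ell=2\lceil\log K\rceil$. Then $r=O(\log^6K)$, and for $s\ge b(r+1)\ell$ every $s$-reduced set has at most $(mK2^r)^{O(K)}$ projections onto $W$.*

**Proof:** The bound on $r$ is Lemma 6(i) applied to $L$. Let $A$ be $s$-reduced. The group $L'$ acting on a single tuple lies in $J$. So on each tuple, $A$ shows at most one pattern from each $L'$-orbit, and hence at most $q=K2^r$ patterns.

Call a set of tuples *shattered* if each of them has two distinct patterns such that every combination of these occurs in $A$. By Natarajan's lemma [Nat89], if no $D$ tuples are shattered then $A$ has at most $(mq^2)^D$ projections onto $W$. We show that this holds for $D=2K+r\ell=O(K)$.

Suppose $D$ tuples are shattered. Form a multigraph on the $K$ orbits of $L$, in which each shattered tuple is an edge joining the orbits of its two patterns. Any $2K$ edges contain a cycle of length at most $\ell$. Indeed, if there are no loops or parallel edges, repeatedly deleting vertices of degree at most 2 leaves a subgraph of minimum degree at least 3. Without such a cycle, a ball of radius $\ell/2$ in this subgraph would have more than $K$ vertices. We can therefore choose $r+1$ edge-disjoint cycles, each of length at most $\ell$.

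Orient cycle $i$. Let $\alpha_i$ give each of its tuples the pattern at the tail, and let $\beta_i$ give each the pattern at the head. These two assignments use the same multiset of $L$-orbits. So some $\gamma_i\in L\wr S_m$, supported on these tuples, carries $\alpha_i$ to $\beta_i$.

The image of $\chi$ has at most $2^r$ elements, so two distinct subsets of the $\gamma_i$ have products with the same image. Hence $\gamma=\prod\gamma_i^{\epsilon_i}$ lies in $J$ for some $\epsilon_i\in\{-1,0,1\}$, not all zero.

Let $T$ be the union of the tuples in cycles with $\epsilon_i\ne0$, so that $|T|\le s$. Assign $\alpha_i$ where $\epsilon_i=1$ and $\beta_i$ where $\epsilon_i=-1$. Then $\gamma$ is an automorphism of $c$, supported in $T$, that carries this assignment to the opposite choice. The two assignments are thus interchangeable, and by shattering both occur in $A$. This is a contradiction. ■

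### 4.3 The Learning Theorem

**Theorem 8** *There is a deterministic algorithm that, given only $n$, exactly learns any concept $c$ with membership and equivalence queries in time $N^{(\log\log N)^{O(1)}}$, where $N=N(c)$.*

**Proof:** First suppose we know some $\lambda\ge\max(4,\log N)$. Note that $n<2^\lambda$. Take the bundles given by Lemma 6 for $\mathrm{Aut}(c)$. There is an integer $\Lambda=\tilde O(\lambda)$, depending only on $\lambda$ and at least $\lambda$, that bounds each of the following:

- the number of uncovered variables plus $\sum b$;
- the logarithm of the product of the projection bounds in Lemma 7;
- the quantity $b(r+1)\ell\log m$, for every bundle.

In particular $c$ is $(\Lambda,0,4^\Lambda)$-tame. By Lemma 3, restrictions with at most $(2\Lambda)^8$ free variables can be learned at cost $2^{O(\Lambda\log\Lambda)}$.

With more free variables we cannot afford rules this long. For $\tau\ge2$, let $X$ consist of the uncovered variables and the bundles with $m<\tau$. Then $|X|\le\tau\Lambda$. The other bundles cover the complement of $X$ and have $b(r+1)\ell\le\Lambda/\log\tau$. So $c$ is also $(\lceil\Lambda/\log\tau\rceil,\lfloor\tau\Lambda\rfloor,2^\Lambda)$-tame.

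For a restriction with $\nu>(2\Lambda)^8$ free variables, take $\tau=\nu^{1/8}$. Then $(2\nu)^s=2^{O(\Lambda)}$ and $2d^3\le\nu^{3/4}$. Thus Lemma 3 reduces $\nu$ to at most $\nu^{3/4}$, while multiplying the cost by $2^{O(\Lambda)}$. We need $O(\log\log n)=O(\log\lambda)$ reductions, so the total cost is $2^{\tilde O(\lambda)}$.

Since $N$ is unknown, try successive integers $\lambda\ge\max(4,\log(n+1))$. Abandon a run if it gets stuck or exceeds its time bound, and stop when a hypothesis is accepted. ■

If no orbit of variables is small, rules of constant length suffice. The proof is in the Appendix.

**Theorem 9** *Fix $k$ and $\varepsilon>0$. The concepts with $N(c)\le n^k$ for which every orbit of $\mathrm{Aut}(c)$ on $V$ has size at least $n^\varepsilon$ are exactly learnable with membership and equivalence queries in polynomial time.*

## 5 Representation-Dependent Hardness

A table for a hypothesis $h$ has at least $N(h)$ rows, whichever group it is based on. The next theorem therefore shows that a learner using tables needs superpolynomial time.

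**Theorem 10** *For infinitely many $n$ there is a class of concepts with $N(c)\le n^6$ and the following property. Any randomized learner that succeeds with probability $1/2$, and whose hypotheses (including its output) all satisfy $\log N(h)\le(\log n)^{1.07}$, needs $n^{\Omega(\log\log n)}$ queries. With unrestricted hypotheses, the class is learnable in polynomial time.*

**Proof:** We hide part of each tuple among many constant variables, so that the visible part has little symmetry.

*The patterns.* Let $b$ be a large multiple of 200, and let $P\subseteq\{0,1\}^b$. Call a pair $u,v\in P$ at distance $b/20$ *isolated* if no other point of $P$ is within distance $b/200$ of the smallest subcube containing $u$ and $v$.

Put each point in $P$ independently with probability $2^{-b/10}$. Writing $H$ for binary entropy, we have $H(1/200)<0.046$ and $H(1/20)>0.286$. The neighborhood of such a subcube thus has at most $2^{0.096b}$ points, so a pair in $P$ at distance $b/20$ is isolated with probability at least $1/2$. The expected number of isolated pairs is at least
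$$\tfrac14\,2^b\binom{b}{b/20}2^{-b/5}\ge2^{1.08b}.$$
Fix a set $P$ with $e\ge2^{1.08b}$ isolated pairs $\{u_i,v_i\}$, $1\le i\le e$.

*The concepts.* Take $2i$ tuples of *type* $i$ for each $i$, all of length $b$. There are $m=e(e+1)<16^b$ tuples. In a tuple of type $i$, the positions where $u_i$ and $v_i$ differ are filled by their own *visible* variables, which are the same for every concept in the class.

There are also two pools of variables, $V_0$ and $V_1$, each of size $p=2^{b2^b}$. A *placement* $\omega$ fills the remaining positions with distinct pool variables, using $V_a$ where $u_i$ and $v_i$ both equal $a$. We have $2p\le n\le3p$, so $b=\Theta(\log\log n)$.

Let $c_\omega(x)=1$ exactly when:

- every unused variable of $V_a$ equals $a$, for $a=0,1$; and
- the values of the tuples form the multiset obtained by taking $i$ copies of $u_i$ and $i$ copies of $v_i$ for each $i$.

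This concept is invariant under permuting the tuples, regardless of type, and under permuting the unused variables of each pool. Hence $N(c_\omega)\le(p+1)^2(m+1)^{2^b}\le n^6$.

*A concept that resembles all of them.* Let $Z(x)$ be the set of variables of $V_0$ that are 1 in $x$, together with the variables of $V_1$ that are 0. Define $g(x)=c_\omega(x)$ if $Z(x)$ is empty, and $g(x)=0$ otherwise. This does not depend on $\omega$.

Suppose $c_\omega(x)\ne g(x)$. Then $c_\omega(x)=1$, and $Z(x)$ is nonempty and consists of used variables. So some tuple holds a point of $P$ outside the subcube of its type, and isolation gives $|Z(x)|>b/200$. Thus for every fixed $x$ and a uniformly random placement,
$$\Pr_\omega[c_\omega(x)\ne g(x)]\le(mb/p)^{b/200}\le n^{-b/400}.\tag{2}$$

*The concept $g$ has many orbits.* In a positive instance of $g$, every tuple of type $i$ holds $u_i$ or $v_i$. So two positive instances at distance exactly $b/10$ differ in exactly two tuples. Since the multisets agree, these tuples have swapped values and are of the same type. Conversely, any two tuples of the same type arise in this way.

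Join two variables if some pair of positive instances at distance $b/10$ differs in both. The nontrivial components of this graph are the sets of visible variables of each type, and they have distinct sizes. So $\mathrm{Aut}(g)$ preserves each of them, and Lemma 1(a) gives $\log N(g)\ge e>(\log n)^{1.07}$.

*The adversary.* Every permitted hypothesis differs from $g$. Fix the learner's random bits and answer as though $g$ were the target, always returning the first counterexample. After $t$ queries, the answers involve at most $t$ instances. Add one more on which the output, if there is one, differs from $g$.

By (2), a random $c_\omega$ agrees with $g$ on all these instances except with probability $(t+1)n^{-b/400}$. When it does, the answers are legal for $c_\omega$ and the learner has not succeeded. Averaging over the random bits shows that $t+1\ge n^{b/400}/2$ is necessary.

*Unrestricted hypotheses.* For the group described above, the unused part of each pool is a bundle with $K=2$. The tuples form a bundle with trivial $L$ and $K=2^b$. By Lemma 7, $c_\omega$ is both $(O(1),mb,n^{O(1)})$-tame and $(O(b^2),0,n^{O(1)})$-tame. Apply Lemma 3 with these parameters in turn. In the second application $\nu=2^{O(b)}$, so $(2\nu)^s=2^{O(b^3)}=O(n)$. ■

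## 6 Further Research

The main question left open is whether Theorem 8 holds with a polynomial bound. Theorem 10 does not exclude this, since it limits the hypotheses. We also do not know whether the time bound of Theorem 8 can be achieved with tables as hypotheses. Finally, one could allow symmetries that negate variables as well as permute them. This can shrink the table exponentially, and our analysis does not cover it.

## References

[Ang90] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[Bab16] L. Babai. Graph isomorphism in quasipolynomial time. arXiv:1512.03547, version 2, 2016.

[BBB+00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.

[BBT92] L. Babai, R. Beals, and P. Takácsi-Nagy. Symmetry and complexity. In *STOC*, 1992.

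[BCJ93] A. Blum, P. Chalasani, and J. Jackson. On learning embedded symmetric concepts. In *COLT*, pages 337–346, 1993.

[BHH92] N. Bshouty, T. Hancock, and L. Hellerstein. Learning Boolean read-once formulas with arbitrary symmetric and constant fan-in gates. In *COLT*, pages 1–15, 1992.

[BP94] L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *Journal of Combinatorial Theory A*, 66:160–168, 1994.

[CK91] P. Clote and E. Kranakis. Boolean functions, invariance groups, and parallel complexity. *SIAM Journal on Computing*, 20:553–590, 1991.

[CT91] P. Conti and C. Traverso. Buchberger algorithm and integer programming. In *AAECC-9*, 1991.

[Mar02] A. Maróti. On the orders of primitive groups. *Journal of Algebra*, 258:631–640, 2002.

[Nat89] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[STJJ26] A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

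[Tho26] M. A. Thornton. Algebraic diversity of switching functions. arXiv:2611.33938, 2026.

## Appendix

### Proof of Lemma 5

Conjugating by even permutations of the tuples shows that if $[a]_{ij}\in M$ for one pair $i\ne j$, then this holds for all pairs. We use the following observation.

(∗) *Suppose $g\in M$ fixes every tuple setwise, is supported on at most three tuples, and acts as $a$ on tuple $i$, one of the three. Then $a\in L$ and $[a]_{12}\in M'$.*

To see this, choose tuples $j,k$ outside the three and let $\sigma=(i\,j\,k)$. Then $g\sigma g^{-1}\sigma^{-1}=[a]_{ij}$.

Applying (∗) to $[a]_{12}[a']_{13}$ shows that $L$ is a group. The commutator of $[a]_{12}$ and $[a']_{13}$ acts on tuple 1 alone, as the commutator of $a$ and $a'$. So $M'$ contains $L'$ acting on tuple 1, all the $[a]_{ij}$ with $a\in L$, and the perfect group $A_m$. These generate $J$: given an element of $J$, cancel $\pi$ and clear tuples $2,\dots,m$ using elements $[a]_{i1}$. What remains on tuple 1 lies in $L'$.

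Now let $g\in M$ carry tuple $i$ to tuple $\pi(i)$ by $g_i\in S_b$. Conjugate $(i\,j\,k)$ by $g$, and multiply by the inverse of $(\pi(i)\,\pi(j)\,\pi(k))$. The result satisfies (∗) with $a=g_jg_i^{-1}$, so all the $g_j$ lie in $Lg_1$. Hence $g$ acts on $W$ by first applying $g_1$ to every tuple and then applying an element of $L\wr S_m$.

The induced group therefore has order at most $b!\,|L\wr S_m|\le2(b!)^2|J|$. Also, each $M$-orbit on $\{0,1\}^W$ meets at most $b!$ of the $\binom{m+K-1}{m}$ orbits of $L\wr S_m$. This gives (1). ■

### Finding Bundles

Let $M$ act on at most $n$ points. A homomorphism $\phi:M\to S_m$ is *giant* if its image contains $A_m$. A point $v$ is *affected* by $\phi$ if the image $\phi(M_v)$ of its stabilizer does not contain $A_m$. We use three published results. The cited proofs of the first and third use the classification of finite simple groups.

**(G1)** A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$ [Mar02].

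**(G2)** Let $m\ge9$ and $1\le j<m/2$. If $Q$ has index less than $\binom mj$ in $A_m$ or $S_m$, then there is a unique set $\Delta$ with $|\Delta|<m/2$ such that $Q$ preserves $\Delta$ and contains the alternating group on its complement (Jordan–Liebeck; see [Bab16, Theorem 8.4.2]).

**(G3)** If $\phi$ is giant and $m>\max(8,2+\log n)$, then $\phi$ is still giant on the pointwise stabilizer of the unaffected points [Bab16, Theorem 1.3.1].

We count the trivial action on one point as primitive.

**Lemma 11** *Let $G$ act on at most $n$ points, $n\ge2$. Let $\mathcal P$ be a $G$-invariant family of disjoint sets, each divided into parts in a $G$-invariant way. Suppose the stabilizer of each set is primitive on its parts. Let $M$ be the kernel of the action on $\mathcal P$, and put $\mu=\log N(M)$.*

*Then $M$ has disjoint bundles with $\sum K\log m=O(\mu\log^2(2\mu))$. Their union is $G$-invariant, and the members of $\mathcal P$ not contained in it have $O(\mu\log^2n)$ parts in total.*

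**Proof:** Here $\mu(\cdot)$ refers to $M$. Put $t=C\log n$ for a large absolute constant $C$. We first discard members of $\mathcal P$ in five steps.

*Step 1.* Discard the sets with fewer than $t$ parts. Since $|\mathcal P|\le\mu$, they have at most $\mu t$ parts in total.

*Step 2.* Discard each set on whose $m$ parts the action of $M$ is not giant. The induced group is normal in a primitive group. It is therefore trivial or, by (G1), of order at most $2^{m/2}$. By Lemma 1(a,c), these sets have at most $2\mu$ parts in total.

Group the remaining sets into *classes* according to the kernel of their giant action $\phi$. The kernel determines $m$ and the invariant set $W$ of affected points. This $W$ contains every set in the class, since the stabilizer of a point fixes its part. By (G2), each $v\in W$ has a nonempty set $\Delta(v)$ associated with $\phi(M_v)$. Uniqueness gives $\Delta(gv)=\phi(g)\Delta(v)$.

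*Step 3.* Discard each class that has $k\ge2\log n$ sets. The group induced on its $km$ parts has order at most $m!\le2^{km/2}$. Again we lose at most $2\mu$ parts.

*Step 4.* Discard each remaining class whose affected set meets that of another remaining class. To bound the loss, suppose an orbit $O$ is affected by such classes $\phi_1,\dots,\phi_k$, with $k\ge2$.

For $i\ne j$, the normal subgroup $\phi_i(\ker\phi_j)$ is nontrivial. Otherwise $\phi_i(M)$ would be a proper quotient of $\phi_j(M)$, and so have order at most 2. Thus this subgroup contains $A_{m_i}$. Taking iterated commutators shows that $\phi_i(\bigcap_{j\ne i}\ker\phi_j)$ contains $A_{m_i}$ as well.

The joint image therefore contains $\prod A_{m_i}$. Hence the map $v\mapsto(\Delta_1(v),\dots,\Delta_k(v))$ has at least $\prod m_i$ fibers in $O$. These are permuted by a group of order at most $\prod m_i!$, so
$$\mu(O)\ge\prod m_i-\log n\sum m_i\ge\sum m_i,$$
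where we used $\prod m_i\ge(t/2)\sum m_i$. Summing over orbits, the discarded classes have $\sum m\le\mu$. Each has fewer than $2\log n$ sets, so we lose at most $2\mu\log n$ parts.

*Step 5.* The remaining sets $W$ are disjoint. Discard the classes with $m\le\mu(W)(1+\log n)$. This loses $O(\mu\log^2n)$ parts.

All five criteria are invariant under conjugation by $G$, so the union of the surviving sets $W$ is $G$-invariant. We now show that each of them is a bundle.

If $|\Delta(v)|=k\ge2$ for some $v\in W$, then Lemma 1(c) gives $\mu(W)\ge\binom mk-m\log m>m$, contrary to Step 5. So $W$ is partitioned into the sets $T_j=\{v:\Delta(v)=\{j\}\}$, which $M$ permutes according to $\phi$.

Let $S\subseteq\{1,\dots,m\}$ have size at least $m/2$, and restrict $\phi$ to $\phi^{-1}(\mathrm{Alt}(S))$. Every point outside $\bigcup_{j\in S}T_j$ is unaffected by this restriction. By (G3), every even permutation of $S$ is induced by an element supported on that union.

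Choose two such sets $S,S'$ that meet only in 1. Take corresponding elements $g,h$ with $gT_1=T_a$ and $hT_1=T_{a'}$, where $a,a'\ne1$. Let $\theta$ be the involution that exchanges $T_1$ and $T_a$, agrees with $g$ on $T_1$, and fixes all other points. Since $g$ and $\theta$ agree on the support of $h$,
$$ghg^{-1}h^{-1}=\theta\cdot(h\theta h^{-1}).$$
As in the classical construction of 3-cycles, this element has order 3, cycles three of the $T_j$, and fixes everything else. Call such an element a *rotation*. By conjugation, $M$ contains a rotation of any three of the $T_j$.

Fix a rotation $\rho_3:T_1\to T_2\to T_3$. For each $j\ge4$, conjugate it by a rotation that carries $T_3$ to $T_j$ and avoids $T_1,T_2$. This gives a rotation $\rho_j:T_1\to T_2\to T_j$ that agrees with $\rho_3$ on $T_1$. Order $T_1$ arbitrarily, and transport the order to $T_2$ by $\rho_3$ and to $T_j$ by $\rho_j^2$ for $j\ge3$. Then $\rho_j$ is the tuple permutation $(1\,2\,j)$. These generate $A_m$, so $W$ is a bundle.

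Finally, write $w=\mu(W)$. Since $w<m$, Lemma 1(d) gives $b\le w$. By (1) and Step 5,
$$\min(m,K-1)\le\log\binom{m+K-1}{m}\le w(1+\log b)<m.$$
So $K-1\le w\log(2w)$. The binomial coefficient is at least $(m/(K-1))^{K-1}$, whence $K\log m=O(w\log^2(2w))$. Summing over the disjoint bundles completes the proof. ■

### Proof of Lemma 6

For an orbit $O$, take a maximal chain of invariant partitions from $\{O\}$ to the singletons. The *parents* are the parts of the last partition with at most $\mu(O)$ parts. The *children* are the parts of the next partition, or the parents themselves if these are singletons.

The stabilizer of a parent is primitive on its children. By Lemma 1(d), the stabilizer of a child has at most $\mu(O)+1$ orbits on the assignments to that child. In particular a child has at most $\mu(O)$ points.

*First pass.* There are at most $\lambda$ parents in all. Apply Lemma 11 to them, with the children as parts. Here $\mu\le\lambda+\lambda\log\lambda$ and $\log n\le\lambda$. We obtain bundles with $\sum K\log m=\tilde O(\lambda)$. The set $Y$ of points they do not cover has size $O(\mu\lambda^3)=O(\lambda^5)$.

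Let $J^*$ be the product of the groups $J$ of these bundles, and let $G_1$ consist of the elements of $M$ supported in $Y$. By Lemma 5,
$$|M:G_1J^*|\le\prod2(b!)^2=2^{\tilde O(\lambda)}.$$
So $G_1J^*$ has index $2^{\tilde O(\lambda)}$ in $G$. Since $J^*\le G'$ and $|G_1|\le|Y|!$, part (i) follows. Since $J^*$ is trivial on $Y$, Lemma 1 shows that $G_1$ has $2^{\tilde O(\lambda)}$ orbits on $\{0,1\}^Y$.

*Second pass.* Apply Lemma 11 to $G_1$ acting on $Y$, with its own parents and children. Now $\mu=\tilde O(\lambda)$, and the logarithm of the degree is $O(\log\lambda)$. The new bundles have $\sum K\log m=\tilde O(\lambda)$. The parents not contained in their union form a $G_1$-invariant family with $\tilde O(\lambda)$ children.

*Third pass.* The stabilizer in $G_1$ of one of these children is transitive on it and has $\tilde O(\lambda)$ orbits on its assignments. Repeat the parent and child construction inside it, and transport the resulting partitions by $G_1$. Each old child is thereby divided into $O(\log\lambda)$ new parents, whose children have size $O(\log\lambda)$.

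The new parents form a $G_1$-invariant family of size $\tilde O(\lambda)$. So Lemma 11 applies to $G_1$ once more, with $\mu=\tilde O(\lambda)$. It gives bundles with $\sum K\log m=\tilde O(\lambda)$ and leaves $\tilde O(\lambda)$ children of size $O(\log\lambda)$. The bundles from the three passes together prove (ii). ■

### Proof of Theorem 9

Assume $n$ is large. By Lemma 1(a), there are at most $k/\varepsilon$ orbits of variables. If an orbit has $p\le k\log n$ parents, each of them has at least $n^\varepsilon/p$ points. Lemma 1(d) gives $(n^\varepsilon/p^2)^p\le n^k$, so $p=O(1)$. Hence $\mu=O(\log n)$ in the first pass above.

Each parent has at least $n^{\varepsilon/2}$ children, which exceeds the total loss allowed by Lemma 11. So the bundles cover $V$. They are disjoint unions of orbits of a subgroup of bounded index, so there are $O(1)$ of them and each has $\Omega(n^\varepsilon)$ points.

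Since $b<K\le(\log n)^{O(1)}$, each bundle has $m\ge n^{\varepsilon/2}$. Now (1) gives $(m/K^2)^{K-1}\le2^\mu$, and so $K=O(1)$. By Lemma 7 the concept is $(O(1),0,n^{O(1)})$-tame, and Lemma 3 applies. ■
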